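\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsthm,amsmath,fullpage}
\newcommand{\alg}{\textsc{Alg}}
\newcommand{\GR}{\textsc{Greedy}}
\newcommand{\RS}{\textsc{Reserve}}
\newcommand{\block}[1]{\begin{center}\fbox{\begin{minipage}{0.95\textwidth}#1\end{minipage}}\end{center}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{\bf Online scheduling with favorite machines\\ and a bounded speed ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the favorite machine model of Chen, Penna and Xu, jobs arrive online, each job attains its minimum processing time on at least $f$ of the $m$ machines, and the objective is the makespan. We study arbitrary favorite sets when no machine takes more than $s$ times as long as a favorite one. For large $m/f$, earlier work places the optimal competitive ratio between $s$ and about $1.92s$.

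For every $s\ge2$ and $\varepsilon>0$, we prove that no deterministic algorithm is $(s+1-\varepsilon)$-competitive once $m/f$ is large enough. We also give a deterministic algorithm with ratio $s+1+O(s^{-1/16})$ for all sufficiently large $s$. The optimal ratio on many machines is therefore $s+1+o(1)$ as $s\to\infty$, while that of the greedy algorithm is $2s$. If each job merely has $f$ machines within a factor $c$ of its minimum, and $2^c\le f\le m/4$, we show that the optimal deterministic ratio is $\Theta(c+\log\frac mf)$. The earlier bound was $O(c\log\frac mf)$.
\end{abstract}

\section{Introduction}
In online makespan scheduling, a list of jobs is revealed one job at a time. Each job must be placed on one of $m$ machines before the next is seen, and the largest machine load should be small. An algorithm is \emph{$\rho$-competitive} if its makespan never exceeds $\rho$ times the optimum. The best ratio is below $2$ on identical machines and is $\Theta(\log m)$ on unrelated machines.

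\citet{CPX} connect these two cases by requiring every job to have at least $f$ \emph{favorite} machines, on which its processing time is minimal. They prove that the optimal ratio is $\Theta(1+\log\frac mf)$. In their lower bound, however, non-favorite machines become slower and slower as $m/f$ grows. In many systems the slowdown does not depend on the number of machines.

\begin{example}[Replicated data]
The input of a task is stored on a few servers of a large cluster. The task takes time $p$ on these servers. Any other server must fetch the input, and takes time $sp$. Different tasks have different, overlapping sets of servers.
\end{example}

\citet{CPX} study this \emph{speed ratio} $s$ when there are only two possible favorite sets, two disjoint halves of the machines. For arbitrary favorite sets they give a rescaling argument, which treats machines within a factor $c$ of the minimum as favorites and loses a factor $c$. We ask how much of this loss is necessary.

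\subsection{Our contributions and connections with prior work}
Our main model is the following.
\begin{quote}
(\emph{Speed ratio $s$}) Each job has at least $f$ favorite machines, and its processing time on any machine is at most $s$ times its minimum. An instance is \emph{two-valued} if the factor is exactly $s$ on all non-favorite machines.
\end{quote}
Rescaling with $c=s$ makes the machines identical. With the algorithm of \citet{FW}, this gives the ratio $1.9201s$ for large $m$. In the other direction, the constructions of \citet{ANR} and \citet{CPX} give the lower bound $s$ for large $m/f$. We know of no better bounds for $s\ge2$.

We prove a lower bound of $s+1$ for every $s\ge2$, as $m/f\to\infty$, already on two-valued instances (Theorem~\ref{thm:lb}). Up to a vanishing error, the adversary gives almost every machine a load equal to the final optimum and then forces a job of that size onto a slow machine. The value $s+1$ is the analogue of Graham's bound of $2$ for identical machines. There, one can beat $2$ by keeping some machines lightly loaded. For $s\ge2$ no such gain is possible.

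The lower bound is asymptotically tight, including its additive constant. For sufficiently large $s$, our algorithm \RS{} has ratio $s+1+O(s^{-1/16})$ for all $m$ and $f$ (Theorem~\ref{thm:ub}). The constants involved are large, and the algorithm is meant to identify the optimal ratio rather than to be practical. In contrast, the worst-case ratio of \GR{} over all $m$ is $2s$ (Theorem~\ref{thm:greedy}).

We also treat the general setting of the rescaling argument.
\begin{quote}
(\emph{$c$-approximate favorites}) Each job has at least $f$ machines on which it takes at most $c$ times its minimum. Its other processing times are arbitrary.
\end{quote}
For $2^c\le f\le m/4$, the optimal deterministic ratio has the order of the sum of $c$ and $\log\frac mf$, where rescaling gives their product (Theorem~\ref{thm:approx}). Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
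\hline
 & From prior work & This paper\\ \hline
Speed ratio $s\ge2$, lower bound as $m/f\to\infty$ & $s$ & $s+1$\\
Speed ratio $s\to\infty$, upper bound for large $m$ & $1.9201s$ & $s+1+o(1)$\\
$c$-approximate favorites, $2^c\le f\le m/4$ & $O(c\log\frac mf)$ & $\Theta(c+\log\frac mf)$\\ \hline
\end{tabular}
\caption{Competitive ratios of deterministic algorithms.}\label{tab}
\end{table}

\subsection{Related work}
\noindent\emph{Identical machines.} \GR{} has ratio $2-1/m$ \citep{Graham}. \citet{BFKV} obtained a constant below $2$ by maintaining an unbalanced schedule. For large $m$, the optimal ratio lies between $1.887$ \citep{XT} and $1.9201$ \citep{FW}. Lower bounds that use rounds of equal jobs to force a flat schedule go back to \citet{FKT}. We use this idea as well.

\smallskip\noindent\emph{Restricted assignment and unrelated machines.} The tournaments in our lower bounds come from the $\Omega(\log m)$ bound of \citet{ANR}. The algorithm \textsc{Assign-U} of \citet{AAFPW} is $O(\log m)$-competitive on unrelated machines. Lemma~\ref{lem:filter} adapts its exponential potential and its doubling argument.

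\smallskip\noindent\emph{Rejecting jobs.} For restricted assignment, \citet{CDGK} obtain the ratio $O(\log^2\frac1\varepsilon)$ by rejecting an $\varepsilon$-fraction of the jobs. Lemma~\ref{lem:filter} is in the same spirit, but bounds the rejected volume.

\smallskip\noindent\emph{Two types of machines.} With two machine types, the ratio is at most $3.85$ regardless of speeds \citep{CYZ}. In the symmetric two-valued case it is at most about $2.675$ \citep{CPX}. These bounds depend on the restricted family of favorite sets, and we do not change them.

\section{Model and preliminary definitions}
\paragraph{The setting.} Job $j$ takes time $p_{ji}>0$ on machine $i$. Its \emph{size} is $p_j=\min_i p_{ji}$, and its favorites are the machines attaining this minimum. Speed ratio $s$ means that $p_{ji}\le sp_j$ for all $i$ and $j$. As in \citet{CPX}, a job is \emph{good} if the algorithm places it on a favorite machine and \emph{bad} otherwise. All algorithms are deterministic and do not know the optimum in advance.

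\paragraph{Fractional schedules.} Let $T_n$ be the least $T$ for which there are numbers $x_{ji}\ge0$, $j\le n$, with
\[
\sum_i x_{ji}=1,\qquad \sum_{j\le n}x_{ji}p_{ji}\le T,\qquad x_{ji}=0\ \text{ if }p_{ji}>T.
\]
This is the relaxation of \citet{LST}, and it can be computed by linear programming when job $n$ arrives. The value $T_n$ is nondecreasing in $n$, at least $p_n$, and at most the optimal makespan. Job $j$ is \emph{supported} on a set $Y$ of machines if $x_{ji}=0$ for $i\notin Y$. If all jobs of a set $J$ are supported on $Y$, then
\begin{equation}\label{eq:hall}
\sum_{j\in J}p_j\le |Y|\,T_n .
\end{equation}

\paragraph{Tournaments.} A \emph{tournament} with size $a$ on $2^d$ machines pairs up the machines. For each pair it releases a job that takes time $a$ on both members. The machine receiving the job advances, and the advancing machines are paired again. If a job is placed outside its pair, the tournament is \emph{interrupted} and stops. Otherwise the final winner receives $d$ jobs. In both cases the jobs can be scheduled offline on these machines with makespan at most $a$: put each job on the loser of its pair, and an interrupting job on either member.

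\section{The bounded speed ratio model}
We analyze \GR{} first, then prove the lower bound, and finally give the matching algorithm.

\subsection{Greedy algorithm}
\block{Algorithm \GR: Place each job where it would finish earliest.}

\begin{theorem}\label{thm:greedy}
For every $s>1$ and $f\ge1$, the supremum over $m$ of the competitive ratio of \GR{} is $2s$, even on two-valued instances.
\end{theorem}
\begin{proof}
The smallest load is at most $\frac sm\sum_jp_j$, and job $j$ adds at most $sp_j$ to it. Each term is at most $s$ times the optimum.

For the lower bound we extend a construction that \citet{CPX} use for $s<2$. Take $g=\lfloor s\rfloor+1$ groups of $n\ge f$ machines. For $i=1,\dots,g$, release $n$ jobs of size $is\delta/g$ whose favorites are group $i$. \GR{} puts one on each machine of that group, so the group loads form a staircase with steps $s\delta/g$.

Now release batches of $n$ jobs of size $\delta$, whose favorites are the group that is highest when the batch starts. Since $(g-1)s\delta/g+\delta>s\delta$, \GR{} puts one job on each machine of the lowest group. That group becomes the top of a new staircase. After $gt$ batches, with $t=\lfloor(1-\varepsilon)/\delta\rfloor$, all loads are at least $y=s(1-\varepsilon-\delta)$. The jobs favoring any one group have total size at most $n(1-\varepsilon+s\delta)$. For small $\delta$ and large $n$, they can therefore be scheduled offline with makespan $1$, leaving a set $U$ of $2^{\lceil s\rceil}f$ machines of one group empty.

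Repeat the following $\lceil s\rceil$ times, stopping at the first bad job. Release $|U|/2$ unit jobs with favorite set $U$. If all are good, they go to distinct machines, and these form the new $U$. The optimum stays at most $1$, because it can use the other half of $U$. Whether or not a bad job occurs, some load reaches $y+s$. Let $\varepsilon,\delta\to0$.
\end{proof}

\subsection{A general lower bound}
\begin{theorem}\label{thm:lb}
For every $s\ge2$ and $\varepsilon\in(0,1)$ there is a constant $\kappa$ with the following property. If $f\ge1$ and $m\ge\kappa f$, then no deterministic algorithm is $(s+1-\varepsilon)$-competitive on two-valued instances with speed ratio $s$ and at least $f$ favorites per job.
\end{theorem}

The constant $\kappa$ must be at least exponential in $s$, because the ratio $O(1+\log\frac mf)$ is always achievable. Some condition on $s$ is also needed, since $1.9201s<s+1$ for $s\le1.08$.

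The adversary first builds stacks of jobs of sizes $1,2,4,\dots$ and then raises almost all machines to a common level $L$. Offline, each job of a stack can move to a machine with a shorter stack and replace that whole stack, at an extra cost of $1$. This empties the machines with the tallest stacks, which can then host tournaments. The algorithm may disturb this plan by placing jobs badly. We answer each such job with a new job that favors the machine just overloaded. A short chain of answers repairs the damage. A long chain produces many heavily loaded machines, some of which can be emptied offline instead.

\subsubsection*{The construction}
Suppose that \alg{} is $(s+1-\varepsilon)$-competitive. Choose an integer $k$ with $2^{-k}<\varepsilon$, and set
\begin{gather*}
w=\lceil s+1\rceil f,\qquad K=2^{\lceil s+1\rceil},\qquad A=18(k+1)K,\\
n_k=2^kwA,\qquad n_{r-1}=A^{k+1}n_r\quad(1\le r\le k),\qquad b_r=2^r-1 .
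\end{gather*}
Assume $m\ge n_0+f$, which is a condition of the form $m\ge\kappa f$. A fixed set $W$ of $f$ machines is favorite for every job. The other machines are \emph{regular} and form the set $V_0$. When describing a job, we list only its regular favorites.

Jobs arrive in \emph{rounds}, and all jobs of a round have the same size $a$. We will check that the optimum at the end of the round is at most $a$. Competitiveness then gives:
\begin{itemize}
\item[(F1)] At most $w$ jobs of the round are placed on $W$.
\item[(F2)] A machine that receives a bad job receives no other job of the round, and its previous load is at most $(1-\varepsilon)a$.
\end{itemize}

Regular machines start \emph{open} and are eventually \emph{closed}. This is only bookkeeping and does not restrict \alg. A machine may become the \emph{owner} of one job when it is closed, and it is then a favorite of that job. The construction also defines sets $V_0\supseteq V_1\supseteq\dots\supseteq V_h$, \emph{classes} $C_t=V_t\setminus V_{t+1}$ for $t<h$ and $C_h=V_h$, and a target level $L$.

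\block{\emph{Chain of index $r$, in a round of size $a$.} While some open machine $z$ holds a bad job of this round, close $z$ and release a job of size $a$ owned by $z$. Its favorites are $z$ and all machines closed earlier by this chain.

If the chain has closed $A^{t+1}n_r$ machines of one class $C_t$, stop it after that release. The chain is then called \emph{long}, and we set $L:=b_t+2a$.}

A chain of index $r$ is run only when all of $V_r$ is closed. It thus meets only classes $C_t$ with $t<r\le k$, and it closes at most $2A^kn_r$ machines. By (F2), each job of a chain is bad or is placed on $W$.

\step{Phase 1.} For $r=1,2,\dots,k$, play the following round of size $2^{r-1}$.
\begin{enumerate}
\item Release $n_r$ jobs. The favorites of each are the machines of $V_{r-1}$ that have not yet received a good job in this round. The good jobs on regular machines are called \emph{$r$-pieces}, and their machines form $V_r$. The other jobs are \emph{lost}.
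\item If more than $2^{r-1}w$ jobs are lost, close $V_r$ and run the chain of index $r$.
\item Give each lost job a different open machine of $C_{r-1}$ as its owner, and close it.
\end{enumerate}
The phase ends after the first round with a chain, or else after round $k$. Let $h$ be its last round, and close $V_h$. If there was no chain, set $L:=b_k$. Lemma~\ref{lem:phase1} shows that $L$ is defined in the other case too.

Every machine of $C_{r-1}$ is a favorite of all jobs released in step 1 of round $r$. In the schedule of \alg, each machine of $C_t$ holds one $i$-piece for each $i\le t$, and these have total size $b_t$.

\step{Phase 2.} For $r=h-1,\dots,0$, play a round of size $a=L-b_r$, using the value of $L$ at the start of the round. For every open $z\in C_r$, close $z$ and release a job owned by $z$ whose only regular favorite is $z$. Then, if $r\ge1$, run the chain of index $r$. After this phase all regular machines are closed.

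\subsubsection*{The analysis}
\begin{lemma}\label{lem:count}
Let $1\le r\le h$. From the moment $V_r$ is defined until Phase 2 starts its round $r-1$, at most $3n_r$ machines are closed apart from those closed by the chain of index $r$. During this time $C_{r-1}$ has at least $n_r$ open machines.
\end{lemma}
\begin{proof}
At most $n_r$ closed machines lie in $V_r$. At most $2^kw+n_h\le n_r/A+n_r$ machines own lost jobs. Chains of larger index close at most $\sum_{i>r}2A^kn_i\le4n_r/A$ machines. These numbers add up to at most $3n_r$.

Each round of Phase 1 before round $h$ loses at most $2^kw$ jobs, so $|V_{r-1}|\ge n_{r-1}/2$. Hence at least $(A^{k+1}/2-1-3-2A^k)n_r\ge n_r$ machines of $C_{r-1}$ are open.
\end{proof}

\begin{lemma}\label{lem:phase1}
After each round of Phase 1, the optimum is at most the size of the round. A chain in Phase 1 is always long.
\end{lemma}
\begin{proof}
Put every owned job on its owner. For each $i$, put the $i$-pieces on distinct open machines of $C_{i-1}$. Each machine gets at most one job, and it is a favorite of that job. This proves the first statement, so (F1) and (F2) hold in Phase 1.

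Suppose that the chain in round $h$ has released $y$ jobs. Lost jobs and chain jobs are bad unless they are on $W$. The round therefore has more than $(2^{h-1}-1)w+y$ bad jobs. By (F2), they lie on distinct regular machines outside $V_h$. At most $\sum_{r<h}2^{r-1}w+y=(2^{h-1}-1)w+y$ such machines are closed. So an open machine holds a bad job, and the chain continues until it is long.
\end{proof}

\begin{lemma}\label{lem:phase2}
During Phase 2, the level $L$ never decreases, $L\ge b_h$, and
\begin{equation}\label{eq:own}
\text{a job owned by a machine of $C_t$ has size at most $L-b_t$.}
\end{equation}
The job sizes in Phases 1 and 2 are nondecreasing. After each round of Phase 2, the optimum is at most the size of the round.
\end{lemma}
\begin{proof}
After Phase 1 we have $L\ge b_h$, all jobs have size at most $2^{h-1}\le L-b_{h-1}$, and no machine of $C_h$ owns a job. So \eqref{eq:own} holds initially. Round $r$ creates owners only in classes $C_t$ with $t\le r$, and its size is $a=L-b_r\le L-b_t$. A long chain changes the level to at least $2a=2L-2b_r\ge L$, where we use $L\ge b_h>2b_r$. This proves all statements but the last.

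Consider the end of round $r$, and let $L$ be the level at its start. Put owned jobs on their owners. For $i>r$, leave the $i$-pieces where \alg{} placed them. For $i\le r$, put them on distinct open machines of $C_{i-1}$, using Lemma~\ref{lem:count}. A machine of $C_t$ with $t\ge r$ has load at most $(b_t-b_r)+(L-b_t)=a$. Every other machine has at most one job.
\end{proof}

Call a machine \emph{deficient} if it is closed and its load under \alg{} is below $L$.

\begin{lemma}\label{lem:def}
A round of Phase 2 without a long chain increases the number of deficient machines by at most $w$.
\end{lemma}
\begin{proof}
Suppose that round $r$ closes $y$ machines, and so releases $y$ jobs. Only the jobs released before the chain can be good on a regular machine, and they have different regular favorites. By (F1) and (F2), at least $y-w$ distinct regular machines therefore receive a job.

All these machines are closed at the end of the round, because the chain was not stopped early, or because $r=0$. Each ends with load at least $L$: a good job gives load at least $b_r+a=L$, and a bad job gives load at least $sa\ge2a\ge L$. If one of them was closed before the round, it received a bad job, so it was deficient by (F2). Thus, among the previously deficient machines and the $y$ newly closed ones, at least $y-w$ are not deficient afterwards.
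\end{proof}

The next lemma is the key step. It shows that the optimum can empty far more machines than \alg{} has kept below the target level.

\begin{lemma}\label{lem:free}
After Phase 2 there are a number $T$ with $(1-\varepsilon)T<L$ and an integer $D\ge w$ such that at most $D$ machines are deficient, and some schedule of makespan at most $T$ leaves $3KD$ regular machines empty.
\end{lemma}
\begin{proof}
\step{Case 1 (no chain was long).} Here $h=k$ and $L=2^k-1$. Take $T=2^k$ and $D=2^{k+1}w$. After Phase 1, only the owners of lost jobs can be deficient. By Lemma~\ref{lem:def}, at most $2^kw+kw\le D$ machines are deficient at the end.

Put owned jobs on their owners and, for each $i$, the $i$-pieces on distinct machines of $C_{i-1}$. By \eqref{eq:own}, a machine of $C_{i-1}$ has load at most $L-b_{i-1}+2^{i-1}=T$. The machines of $V_k$ are empty, and $|V_k|\ge n_k/2=AD/4\ge3KD$.

\step{Case 2 (some chain was long).} Let the last long chain have index $r$ and size $a$. Let $Z\subseteq C_t$ be the set of $A^{t+1}n_r$ machines that made it long. Take $T=L=b_t+2a$ and $D=6A^tn_r$.

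A machine closed by this chain in a class $C_i$ with $i\ge t$ has load at least $b_i+sa\ge L$. The chain closed at most $\sum_{i<t}A^{i+1}n_r\le2A^tn_r$ machines in lower classes. By Lemmas~\ref{lem:count} and~\ref{lem:def}, at most $2A^tn_r+3n_r+kw\le D$ machines are deficient at the end.

Put owned jobs on their owners and leave all pieces where \alg{} placed them. By \eqref{eq:own}, the makespan is at most $L$. Each machine of $Z$ has load exactly $b_t+a=L-a$, so it has room for one more job of size at most $a$.

We define $t+1$ linear orders on $Z$. For $1\le i\le t$, order $i$ is the order in which the machines received their $i$-pieces. Order $0$ is the reverse of the order in which the chain closed them. By construction, all machines after $z$ in order $i$ are favorites of the $i$-piece on $z$. Likewise, all machines after $z$ in order $0$ are favorites of the job owned by $z$.

For $i=0,\dots,t$, let $P_i$ consist of the last $3KD$ machines of $Z\setminus(P_0\cup\dots\cup P_{i-1})$ in order $i$. Since $|Z|=3(k+1)KD$ and $t+2\le k+1$, we can choose a further set $E\subseteq Z$ of $3KD$ machines. Each machine of $E$ precedes all of $P_i$ in order $i$. Move the owned jobs of $E$ to distinct machines of $P_0$, and its $i$-pieces to distinct machines of $P_i$. The makespan remains at most $L$, and $E$ is empty.
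\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Play one last round, of size $T$. It consists of $3D$ disjoint tournaments, each on $K$ of the empty machines from Lemma~\ref{lem:free}. The regular favorites of a job are its pair. The optimum remains at most $T$, so (F1) and (F2) apply.

Every tournament is interrupted, since its winner would otherwise have load at least $(s+1)T$. An interrupting job is on $W$ or is bad. At most $w$ jobs are on $W$. Bad jobs go to distinct regular machines whose previous load is at most $(1-\varepsilon)T<L$. These machines were deficient, so there are at most $D$ bad jobs. Hence $3D\le w+D\le2D$, a contradiction.
\end{proof}

\subsection{General upper bound (the lower bound is asymptotically tight)}
\begin{theorem}\label{thm:ub}
There is a constant $s_0$ such that, for all $s\ge s_0$ and all $m$ and $f$, instances with speed ratio $s$ admit a deterministic algorithm with competitive ratio at most $s+1+60/\lfloor s^{1/16}\rfloor$.
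\end{theorem}

A job whose size is noticeably below $T_j$ can run on a slow machine with room to spare. The difficult jobs have size almost $T_j$. If they cannot use a fast machine, they need a machine of load at most about $T_j$. We keep such machines in small blocks that serve in rotation. Blocks receive work in a fixed order of priority, so almost all work sent to a block must be done there offline as well. This limits the chains that drove the lower bound.

We start with a tool that works on arbitrary unrelated machines.

\begin{lemma}[Filter]\label{lem:filter}
For every $\tau\ge0$ there is an online procedure that assigns or rejects each job offered to it, with the following guarantee for any subsequence of the input. After job $n$, each machine has assigned load at most $4(\tau+1)T_n$, and the rejected jobs have total size at most $8(2/3)^\tau mT_n$.
\end{lemma}
\begin{proof}
Group the offered jobs by $\Lambda=2^{\lceil\log_2T_j\rceil}$. Each group starts with virtual loads $y_i=0$. For job $j$, choose a machine $i$ with $p_{ji}\le\Lambda$ such that adding $p_{ji}/\Lambda$ to $y_i$ increases $\Phi=\sum_i(3/2)^{y_i}$ the least. Assign $j$ to $i$ if $y_i\le\tau$, and reject it otherwise. In both cases, add $p_{ji}/\Lambda$ to $y_i$. The group assigns at most $(\tau+1)\Lambda$ to each machine.

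Let $x$ be the fractional schedule at the last job of the group so far, and let $y$ and $\Phi$ denote the values after that job. Since $(3/2)^z-1\le z/2$ on $[0,1]$, job $j$ increased the potential by at most $\frac12\sum_ix_{ji}(p_{ji}/\Lambda)(3/2)^{y_i}$. Summing over $j$ gives $\Phi-m\le\Phi/2$, so $\Phi\le2m$. As $z\le(3/2)^z$ for all real $z$, the rejected jobs of the group have total size at most
\[
\Lambda\sum_i\max\{y_i-\tau,0\}\le\Lambda(2/3)^\tau\Phi\le2(2/3)^\tau m\Lambda .
\]
Finally, the values $\Lambda$ of all groups add up to at most $4T_n$.
\end{proof}

\subsubsection*{The algorithm}
All estimates below assume that $s$ is sufficiently large. Put
\begin{gather*}
\eta=1/\lfloor s^{1/16}\rfloor,\qquad \rho=s+1+60\eta,\qquad \delta=\eta^{10},\\
\lambda=\eta^{-9},\qquad H=\eta^{-6}/4,\qquad q=\lceil\eta^{-3/2}\rceil .
\end{gather*}
Then $\eta^{-16}\le s\le2\eta^{-16}$, $\delta s\ge4H$ and $\lambda\delta=\eta$.

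Let $N_0=m$ and $N_{b+1}=\lfloor\eta^2N_b\rfloor$. If $N_{q+1}=0$, then $m\le(2\eta^{-2})^{q+1}$ and $\log m=o(s)$. In that case the $O(\log m)$-competitive algorithm of \citet{AAFPW} proves the theorem. So assume $N_{q+1}\ge1$, which gives
\[
\eta^2N_b/2\le N_{b+1}\le\eta^2N_b\qquad(0\le b\le q).
\]
Let $S_b$ be the set of the last $N_b$ machines. The \emph{blocks} are $B_b=S_b\setminus S_{b+1}$ for $8\le b\le q$. The machines outside $S_8$ are the \emph{main} machines. Note that $N_8\le2m/s$. Job $j$ is \emph{large} if $p_j>(1-\delta)T_j$, and \emph{small} otherwise. It \emph{fits} on a machine if the resulting load is at most $\rho T_j$.

\paragraph{Booking.} A large job first gets a tentative machine, independently of the actual loads. Every machine has one account for each \emph{stage} $b=0,\dots,q$. Machine $i$ is \emph{available} to job $j$ in stage $b$ if $i\notin S_{b+1}$, $p_{ji}\le T_j/\eta$, and its stage-$b$ account is at most $\eta^{-4}T_j$.

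The job goes through the stages in order. In the first stage with an available machine, it is \emph{booked} on an available machine $i$ with least $p_{ji}$, and $p_{ji}$ is added to that account. A job that is never booked is said to reach stage $q+1$. After job $j$, the total time booked on any machine is at most
\begin{equation}\label{eq:booked}
(q+1)(\eta^{-4}+\eta^{-1})T_j\le HT_j .
\end{equation}

\block{Algorithm \RS: Offer each small job to the filter with $\tau=\log_{3/2}s$. If the filter assigns it to a main machine, place it there. Otherwise \emph{divert} it to the main machine with the least load of diverted jobs.

\smallskip
Place a large job $j$ by the first rule that applies. Epochs and the active block are defined below.
\begin{enumerate}
\item If $j$ is booked on a machine and fits there, use that machine.
\item Use a machine $i$ of the active block on which $j$ fits, with $p_{ji}\le(1+3\eta)T_j$, that has received fewer than four jobs by Rule 2 in this epoch.
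\item Use a machine of the active block with load at most $(1+60\eta)T_j$ that has received no job by Rule 3 in this epoch.
\end{enumerate}
A large job to which Rule 1 does not apply is called \emph{displaced}.}

\paragraph{Epochs.} Job $j$ belongs to \emph{slot} $u\in\mathbb Z$ if $(1+\delta)^u\le T_j<(1+\delta)^{u+1}$. Slots may be empty. Starting with the slot of the first job, we divide the slots into consecutive \emph{epochs}. Their active blocks are $B_8,B_9,\dots,B_q,B_8,\dots$ in cyclic order. An epoch with active block $B_b$ ends with the first slot, from its $\lambda$th slot on, that has at most $5N_b/\lambda$ displaced jobs. This can be decided online, since all earlier slots are complete when a job arrives.

\subsubsection*{The analysis}
A job placed by Rule 3 fits, because $p_{ji}\le sT_j$. We will show that small jobs fit too, and that some rule always applies to a large job. The first lemma holds up to and including the arrival of the first job, if any, to which no rule applies.

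\begin{lemma}\label{lem:epoch}
Consider the arrival of job $n$.
\begin{enumerate}
\item[(a)] If $n$ is small, it fits on the chosen machine. If it is booked on a main machine, it fits there.
\item[(b)] If $n$ is booked on machine $i$ and is displaced, then $i$ received a displaced job in the current or the previous slot.
\item[(c)] Every job $j\le n$ of the current epoch satisfies $T_j\ge(1-2\eta)T_n$ and $T_n\le(1+3\eta)T_j$.
\item[(d)] Displaced jobs of earlier epochs contribute at most $\eta T_n$ to the load of each machine of the active block.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:filter}, the diverted jobs have total size at most $8mT_n/s+4(\tau+1)N_8T_n$. Their total processing time is thus $O(\log s)\,mT_n$. There are at least $m/2$ main machines, and each diverted job takes at most $s(1-\delta)T_n$. So small jobs contribute at most $(s-\delta s+O(\log s))T_n$ to a main machine. Adding \eqref{eq:booked} gives at most $sT_n$. In particular, every job placed so far did fit.

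(b) By (a), $i$ is not a main machine, so it holds only large jobs. If it has no displaced job, then $n$ fits by \eqref{eq:booked}. Suppose that its last displaced job $j$ is at least two slots old. Then $T_j\le T_n/(1+\delta)$. The load of $i$ with job $n$ would be at most $\rho T_j+HT_n\le\rho T_n$, since $\rho\delta/(1+\delta)\ge H$.

(c) The block $B_b$ receives at most $5N_b$ displaced jobs per epoch. Fewer than $\lambda$ slots can therefore have more than $5N_b/\lambda$ of them, and an epoch has at most $2\lambda$ slots. Hence $T_n/T_j\le(1+\delta)^{2\lambda}\le e^{2\eta}$.

(d) Let $j$ be the last such job on the machine. The load just after $j$ was at most $\rho T_j$. At least $q-8$ full epochs lie between $j$ and $n$, so $T_n\ge(1+\eta)^{q-8}T_j\ge(\rho/\eta)T_j$.
\end{proof}

Next we bound the booked work. Fix a job $n$, write $T=T_n$, and fix a fractional schedule $x$ for $T_n$. Call $j\le n$ \emph{recent} if $T_j\ge\eta T$. Let $A_b$ be the sum of the stage-$b$ accounts after job $n$, and let $X_b$ be the set of machines whose stage-$b$ account exceeds $\eta^{-3}T$. Put $Y_0=S_0$ and $Y_{b+1}=S_{b+1}\cup X_b$.

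\begin{lemma}\label{lem:stage}
Every recent large job that reaches stage $b\le q+1$ is supported on $Y_b$. Moreover, for $0\le b\le q$,
\[
A_b\le(1+9\eta)N_bT\qquad\text{and}\qquad |X_b|\le4\eta N_{b+1}.
\]
\end{lemma}
\begin{proof}
Let $j$ be recent, and let $i\notin Y_{b+1}$ with $x_{ji}>0$. Then $p_{ji}\le T\le T_j/\eta$, and the stage-$b$ account of $i$ is at most $\eta^{-3}T\le\eta^{-4}T_j$. So $i$ was available to $j$ in stage $b$. This proves the first statement.

We prove the inequalities by induction on $n$ and, for fixed $n$, on $b$. The jobs that are not recent form a proper prefix of the input. By induction they contribute at most $2\eta N_bT$ to $A_b$.

Let a recent job $j$ be booked in stage $b$ with processing time $c_j$. By the first paragraph, $c_j\le p_{ji}$ whenever $x_{ji}>0$ and $i\notin Y_{b+1}$. Since $j$ is large, also $c_j\le T_j/\eta\le2p_{ji}/\eta$ for every $i$. Therefore
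\[
c_j\le\sum_{i\in Y_b}x_{ji}p_{ji}+\frac2\eta\sum_{i\in Y_{b+1}}x_{ji}p_{ji}.
\]
We have $|Y_b|\le(1+4\eta)N_b$ by induction, and $|X_b|\le\eta^3A_b/T$ by definition. Summing over the jobs gives
\[
A_b\le2\eta N_bT+(1+4\eta)N_bT+\frac2\eta\left(\eta^2N_bT+\eta^3A_b\right)=(1+8\eta)N_bT+2\eta^2A_b .
\]
Hence $A_b\le(1+9\eta)N_bT$, and $|X_b|\le2\eta^3N_b\le4\eta N_{b+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Suppose that $n$ is the first large job to which no rule applies. Let $R=B_b$ be the active block, $N=N_b$ and $T=T_n$. Let $J$ be the set of displaced jobs of the current epoch that precede $n$. By Lemma~\ref{lem:epoch}(c), they are recent and have size at least $(1-3\eta)T$.

For $i\in R$, define $v_i$ so that $v_iT$ is the processing time of all jobs ever placed on $i$ by Rule 1, plus the \emph{sizes} of the jobs of $J$ on $i$. We derive conflicting bounds on $\sum_{i\in R}v_i$.

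\step{Step 1 (an upper bound).} Call a job of $J$ \emph{foreign} if it is not booked on $R$. By Lemma~\ref{lem:stage} and \eqref{eq:hall}, the unbooked jobs of $J$ have total size at most $|Y_{q+1}|T\le2\eta^2NT$.

By Lemma~\ref{lem:epoch}(b), every other foreign job is booked on a machine that received a displaced job in the last slot of the previous epoch. The previous active block was $B_{b-1}$ or $B_q$, so there are at most $10\eta^{-2}N/\lambda=10\eta^7N$ such machines. By \eqref{eq:booked}, all foreign jobs together have size at most
\begin{equation}\label{eq:foreign}
2\eta^2NT+10\eta^7NHT\le4\eta NT .
\end{equation}
Jobs are booked on $R$ only in stages $b,\dots,q$. Their booked time is at most $\sum_{t\ge b}A_t\le(1+10\eta)NT$. Consequently,
\begin{equation}\label{eq:upper}
\sum_{i\in R}v_i\le(1+14\eta)N .
\end{equation}

\step{Step 2 (counting the jobs of Rule 3).} Let $J_3\subseteq J$ be the jobs placed by Rule 3, and let $D\subseteq R$ be their machines, so that $|D|=|J_3|$. Let $Q$ be the set of machines $i\in R$ with $p_{ji}\le T$ for some $j\in J_3$.

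A job of $J_3$ that is not foreign reached stage $b$, so it is supported on $Q\cup(Y_b\setminus R)$. Also $|Y_b\setminus R|\le N_{b+1}+|X_{b-1}|\le5\eta N$. From \eqref{eq:hall} and \eqref{eq:foreign} we get $(1-3\eta)|D|\le|Q|+9\eta N$, and so
\begin{equation}\label{eq:DQ}
|D|\le|Q|+12\eta N .
\end{equation}

\step{Step 3 (a lower bound).} Define $v_i'$ like $v_i$, but omit the job of $J_3$ on $i$, if there is one. For a job of $J$ placed by Rule 2, the processing time exceeds the size by at most $6\eta T$. Each machine has at most four such jobs. With Lemma~\ref{lem:epoch}(d), this shows that
\begin{equation}\label{eq:load}
\text{the load of $i$, without its job of $J_3$, is at most $(v_i'+25\eta)T$.}
\end{equation}
Put $\theta=1+29\eta$. A machine $i\in R\setminus D$ cannot take job $n$ by Rule 3, so its load exceeds $(1+60\eta)T$. By \eqref{eq:load}, $v_i\ge\theta$.

Now let $i\in Q$, and choose $j\in J_3$ with $p_{ji}\le T\le(1+3\eta)T_j$. Rule 2 could not place $j$ on $i$. If $i$ already had four jobs of this epoch from Rule 2, then $v_i\ge4(1-3\eta)\ge2\theta$. Otherwise $j$ did not fit on $i$, and there are two cases.

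\step{Case 1 ($i\notin D$).} By \eqref{eq:load}, $(v_i+25\eta+1)T>\rho T_j\ge\rho(1-2\eta)T$. As $s$ is large, $v_i\ge2\theta$.

\step{Case 2 ($i\in D$).} If the job of $J_3$ on $i$ was present when $j$ arrived, it contributed at most $sT_j$. Hence
\[
(v_i'+25\eta+1)T>(\rho-s)T_j\ge(1+60\eta)(1-2\eta)T\ge(1+57\eta)T .
\]
So $v_i'>32\eta$, and $v_i\ge v_i'+1-3\eta\ge\theta$.

\smallskip
We have shown that $v_i\ge\theta$ on all of $R$ except $D\setminus Q$, and that $v_i\ge2\theta$ on $Q\setminus D$. By \eqref{eq:DQ} and $|R|\ge(1-\eta^2)N$,
\[
\sum_{i\in R}v_i\ge\theta\,(|R|-|D|+|Q|)\ge(1+29\eta)(1-13\eta)N>(1+14\eta)N .
\]
This contradicts \eqref{eq:upper}. Thus every job is placed on a machine where it fits, and \RS{} is $\rho$-competitive.
\end{proof}

\section{An extension: approximate favorites}
We now drop the bound on the speed ratio. We assume only that each job $j$ has at least $f$ machines with $p_{ji}\le cp_j$, which we call its \emph{approximate favorites}.

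\begin{theorem}\label{thm:approx}
For all $c\ge1$ and $1\le f\le m$, there is a deterministic algorithm with competitive ratio at most
\[
c+12+4\log_{3/2}\frac{cm}f .
\]
If $2^c\le f\le m/4$, every deterministic algorithm has ratio at least $c+\lfloor\frac12\log_2\frac mf\rfloor-1$. In this range the optimal ratio is $\Theta(c+\log\frac mf)$.
\end{theorem}
\begin{proof}
Offer all jobs to the filter with $\tau=\log_{3/2}(cm/f)$. Place each rejected job on the approximate favorite with the least load of rejected jobs. After job $n$, the rejected jobs have total size at most $8fT_n/c$, and so total processing time at most $8fT_n$. They therefore contribute at most $(8+c)T_n$ to any machine. The other jobs contribute at most $4(\tau+1)T_n$.

For the lower bound, let $t=\lfloor\frac12\log_2\frac mf\rfloor-1\ge0$, and suppose that an algorithm has ratio below $c+t$. We run disjoint tournaments with size $1$, so the optimum is at most $1$. Each job takes time $1$ on its pair, time $c$ on a specified set of $f$ other machines, and time $c+t$ elsewhere. The algorithm can never use the last option.

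First run $(t+1)f$ tournaments on $2^t$ machines each, specifying one further set $W$ of $f$ machines for all their jobs. Since $(t+1)c\ge c+t$, a machine of $W$ takes at most $t$ jobs. So at least $f$ tournaments are not interrupted, and their winners have load at least $t$.

Then run a tournament on $2^{\lceil c\rceil+t}$ unused machines, specifying $f$ of these winners. Whether or not it is interrupted, some load reaches $c+t$, a contradiction. The number of machines used is at most $f+(t+1)2^tf+2^{t+1}f\le4^{t+1}f\le m$.
\end{proof}

Taking $c=s$ and $f=m$ gives the ratio $s+12+4\log_{3/2}s$ for speed ratio $s$. Unlike Theorem~\ref{thm:ub}, this bound holds for every $s\ge1$.

\section{Conclusion and open questions}
With arbitrary favorite sets and many machines, the optimal deterministic ratio is at least $s+1$ for every $s\ge2$, and it equals $s+1+o(1)$ as $s\to\infty$. For large $s$, both \GR{} and the reduction to identical machines lose almost a factor of two. We do not know whether the ratio equals $s+1$ exactly for any $s\ge2$, or how far below $2$ the lower bound extends. Our adversary is adaptive and its optimum grows over time. It remains open whether randomization, or advance knowledge of the optimum, removes the additive $1$.

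\begin{thebibliography}{99}
\bibitem[Aspnes et~al.(1997)]{AAFPW} J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{Journal of the ACM}, 44(3), 1997.
\bibitem[Azar et~al.(1995)]{ANR} Y.~Azar, J.~Naor, and R.~Rom. The competitiveness of on-line assignments. \emph{Journal of Algorithms}, 18(2), 1995.
\bibitem[Bartal et~al.(1995)]{BFKV} Y.~Bartal, A.~Fiat, H.~Karloff, and R.~Vohra. New algorithms for an ancient scheduling problem. \emph{Journal of Computer and System Sciences}, 51(3), 1995.
\bibitem[Chen et~al.(2018)]{CPX} C.~Chen, P.~Penna, and Y.~Xu. Online scheduling of jobs with favorite machines. arXiv:1812.01343, 2018.
\bibitem[Chen et~al.(2014)]{CYZ} L.~Chen, D.~Ye, and G.~Zhang. Online scheduling of mixed CPU-GPU jobs. \emph{International Journal of Foundations of Computer Science}, 25(6), 2014.
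\bibitem[Choudhury et~al.(2014)]{CDGK} A.~R. Choudhury, S.~Das, N.~Garg, and A.~Kumar. Rejecting jobs to minimize load and maximum flow-time. arXiv:1410.1839, 2014.
\bibitem[Faigle et~al.(1989)]{FKT} U.~Faigle, W.~Kern, and G.~Tur\'an. On the performance of on-line algorithms for partition problems. \emph{Acta Cybernetica}, 9(2), 1989.
\bibitem[Fleischer and Wahl(2000)]{FW} R.~Fleischer and M.~Wahl. On-line scheduling revisited. \emph{Journal of Scheduling}, 3(6), 2000.
\bibitem[Graham(1966)]{Graham} R.~L. Graham. Bounds for certain multiprocessing anomalies. \emph{Bell System Technical Journal}, 45(9), 1966.
\bibitem[Lenstra et~al.(1990)]{LST} J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming}, 46, 1990.
\bibitem[Xiao and Tan(2026)]{XT} J.~Xiao and Z.~Tan. Improved lower bounds for online parallel machine scheduling. arXiv:2611.32565, 2026.
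\end{thebibliography}
\end{document}
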